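# Understanding the PDHG Algorithm via Two Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual hybrid gradient (PDHG) algorithm is a standard solver for the generalized Lasso and related saddle-point problems. The main theorem of Li and Shi (2024) asserts that its iterates converge, with squared increments of order $O(1/N)$, whenever $\tau\sigma\|F\|^2\le1$. We give a short, self-contained proof for this whole range. If the primal and dual spaces are placed at an angle determined by $F$, the matrix disappears from the iteration, and each step is built from two nonexpansive reflections. This gives one chain of two inequalities. The parallelogram law turns the chain into the rates, and the triangle inequality turns it into the Euclidean control needed for convergence. The proof uses no subdifferential calculus, monotone operator theory or matrix factorization, and the critical case $\tau\sigma\|F\|^2=1$ needs no separate treatment.

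## 1 Introduction

Total-variation denoising (Rudin et al., 1992) and the generalized Lasso (Tibshirani and Taylor, 2011) both minimize a function $f(x)+g(Fx)$, where $f$ and $g$ are convex and $F\in\mathbb R^{d_2\times d_1}$. The proximal map of $g$ is typically cheap, while that of $g\circ F$ is not. One therefore passes to the conjugate $g^\star$ and seeks a saddle point of

$$\Phi(x,y)=f(x)+\langle Fx,y\rangle-g^\star(y).$$

Given step sizes $\tau,\sigma>0$, the PDHG algorithm (Chambolle and Pock, 2011) computes

$$
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_{\xi}\Big\{f(\xi)+\langle F\xi,y_k\rangle+\tfrac1{2\tau}\|\xi-x_k\|^2\Big\},\\
y_{k+1}&=\operatorname*{argmin}_{\eta}\Big\{g^\star(\eta)-\langle F(2x_{k+1}-x_k),\eta\rangle+\tfrac1{2\sigma}\|\eta-y_k\|^2\Big\}.
\end{aligned}\tag{1.1}
$$

Li and Shi (2024) analyze (1.1) with two Lyapunov functions suggested by high-resolution differential equations. Their analysis culminates in their Theorem 5.1 and its two-parameter form, Theorem 6.2, which we call the main theorem. For $\tau\sigma\|F\|^2\le1$, it asserts convergence to a saddle point and an $O(1/N)$ bound on the last increment, measured by the quadratic form

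$$\tfrac1\tau\|x\|^2+\tfrac1\sigma\|y\|^2-2\langle Fx,y\rangle.\tag{1.2}$$

For $\tau\sigma\|F\|^2<1$, it also gives a Euclidean bound. Their argument establishes the bounds. Convergence of the iterates takes more, because at the critical step size the form (1.2) vanishes on some nonzero vectors.

The simplest complete proof we know in the literature has two parts. The first, due to He and Yuan (2012), regroups the optimality conditions of (1.1) as $M(z_k-z_{k+1})\in\mathcal Az_{k+1}$, where $z_k=(x_k,y_k)$, $M$ is the matrix of (1.2), and $\mathcal A$ is a monotone operator. The rate then follows as in Brézis and Lions (1978, Proposition 8); see also Lu and Yang (2022, 2023). The second part deals with the kernel of $M$. Bredies et al. (2022, Theorem 2.9 and Corollary 2.10) bound the iterates using a factorization $M=CC^*$ and the Lipschitz continuity of $(M+\mathcal A)^{-1}$, and identify cluster points using the maximality of $\mathcal A$. An earlier treatment of the critical case is due to Condat (2013), and a recent extension to Alcantara (2026).

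Another route is that of O'Connor and Vandenberghe (2020). They enlarge the problem by means of a matrix square root and identify PDHG with Douglas–Rachford splitting for the enlarged problem. The convergence theorem for that method can then be invoked (Condat et al., 2023). Both routes pass through an auxiliary object, which suggests a question.

> Can the rate and the convergence both be read from one elementary estimate on the iteration itself?

### 1.1 The extrapolation step is a reflection

Write a pair $(x,y)$ as a sum $z=x+y$, and let $|z|^2$ denote (1.2). Up to additive constants, the two objectives in (1.1) are

$$f(\xi)+\tfrac12|z_k-\xi|^2\qquad\text{and}\qquad g^\star(\eta)+\tfrac12|(z_k-2x_{k+1})-\eta|^2 .$$

Thus *each half* of the iteration is an ordinary proximal step for the same seminorm. The first is taken from $z_k$, and the second from its reflection $z_k-2x_{k+1}$. The only fact we need about proximal steps is that such reflections do not increase distances.

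### 1.2 Overview of contributions

1. We prove the main theorem, with its constants and with convergence of the iterates, from the single chain (3.2). The table shows what the chain replaces.

   | Needed fact | Proximal point route | This paper |
   |---|---|---|
   | Decrease in the seminorm | subdifferential inclusions, block regrouping, monotonicity of $\mathcal A$ | (3.2) and the parallelogram law |
   | Euclidean control | Lipschitz bound for $(M+\mathcal A)^{-1}$, factorization of $M$ | (3.2) and the triangle inequality |
   | Cluster points are solutions | closed graph of $\mathcal A$ | continuity, given by the previous row |

2. The same proof gives a Euclidean rate with an absolute constant. It remains valid at the critical step size, where the constant of Li and Shi becomes infinite.

3. We also recover their two theorems on averaged iterates. In the strongly convex case, the constant is halved and smoothness is not needed.

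The tools are classical. Nonexpansiveness of proximal reflections goes back to Moreau (1965), and composing two of them is the argument of Lions and Mercier (1979). The form (1.2) is the metric of He and Yuan (2012), and the fact that PDHG is a Douglas–Rachford method is due to O'Connor and Vandenberghe (2020). Our contribution is to realize both reflections on the original variables, with no enlargement, and to use the intermediate reflected point to control each variable separately.

The simplification concerns the theorem as a whole. The final summation is that of Brézis and Lions, and we do not shorten it. For the seminorm bound alone, the proximal point proof is about as long as ours.

## 2 Preliminaries

Throughout, $f$ and $g$ are proper, lower semicontinuous and convex, and may take the value $+\infty$. Then $g^\star$ has the same properties, and each problem in (1.1) has exactly one solution. We assume that

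$$\rho:=\sqrt{\tau\sigma}\,\|F\|\le1$$

and that $\Phi$ has a saddle point, in the following usual sense.

**Definition 2.1.** A pair $(x^\star,y^\star)$ is a *saddle point* if $x^\star$ minimizes $f+\langle F\,\cdot\,,y^\star\rangle$ and $y^\star$ minimizes $g^\star-\langle Fx^\star,\cdot\,\rangle$.

We regard $X=\mathbb R^{d_1}$ and $Y=\mathbb R^{d_2}$ as complementary subspaces of $Z=X\oplus Y$, and write $z=x+y$.

**Definition 2.2.** Let $[\cdot,\cdot]$ be the symmetric bilinear form on $Z$ determined by

$$[x,x']=\tfrac1\tau\langle x,x'\rangle,\qquad[y,y']=\tfrac1\sigma\langle y,y'\rangle,\qquad[x,y]=-\langle Fx,y\rangle$$

for $x,x'\in X$ and $y,y'\in Y$. Put $|z|^2=[z,z]$, which is the form (1.2).

On $X$ and on $Y$ separately, $|\cdot|$ is a positive multiple of the Euclidean norm. Since $\pm2[x,y]\le2\rho|x||y|\le\rho(|x|^2+|y|^2)$, we have

$$(1-\rho)\big(|x|^2+|y|^2\big)\le|x+y|^2\le(1+\rho)\big(|x|^2+|y|^2\big).\tag{2.1}$$

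So the form is positive semidefinite, and $|\cdot|$ satisfies the triangle inequality and the parallelogram law. We include the proof of Moreau's lemma to show that definiteness plays no role in it.

**Lemma 2.3.** Let $h$ be a proper convex function on a subspace $S\subset Z$. Let $a\in Z$, and let $p$ minimize $h+\frac12|a-\cdot\,|^2$ over $S$. Then

$$h(p)-h(q)\le[a-p,\,p-q]\qquad\text{for all }q\in S.\tag{2.2}$$

If $p'$ corresponds in the same way to $a'\in Z$, then

$$|(a-a')-2(p-p')|\le|a-a'|.\tag{2.3}$$

*Proof.* Compare $p$ with $p+t(q-p)$ for $0<t<1$. Minimality and convexity give
$$h(p)-h(q)\le[a-p,\,p-q]+\tfrac t2|p-q|^2,$$
and $t\to0$ gives (2.2). Put $b=a-a'$ and $c=p-p'$. Adding (2.2) for $p$ with $q=p'$ to (2.2) for $p'$ with $q=p$ yields
$$0\le4[b-c,\,c]=|b|^2-|b-2c|^2.\qquad\square$$

## 3 Perspective from two reflections

Write one step of (1.1) from $z=x+y$ as $Tz=x^++y^+$, so that $z_{k+1}=Tz_k$.

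The fixed points of $T$ are exactly the saddle points. Indeed, $p$ minimizes $h+\frac12|p-\cdot\,|^2$ if and only if it minimizes $h$: one direction is obvious, and the other is (2.2) with $a=p$. Apply this to the two functions in Definition 2.1.

### 3.1 Derivation of the reflection form

For $\xi\in X$ and $\eta\in Y$, Definition 2.2 gives

$$
\begin{aligned}
\tfrac12|z-\xi|^2&=\tfrac1{2\tau}\|\xi-x\|^2+\langle F\xi,y\rangle+(\text{terms without }\xi),\\
\tfrac12|z-2x^+-\eta|^2&=\tfrac1{2\sigma}\|\eta-y\|^2-\langle F(2x^+-x),\eta\rangle+(\text{terms without }\eta).
\end{aligned}
$$

Hence (1.1) reads

$$x^+=\operatorname*{argmin}_{\xi\in X}\Big\{f(\xi)+\tfrac12|z-\xi|^2\Big\},\qquad y^+=\operatorname*{argmin}_{\eta\in Y}\Big\{g^\star(\eta)+\tfrac12|z-2x^+-\eta|^2\Big\}.\tag{3.1}$$

### 3.2 One chain and its two consequences

**Lemma 3.1.** Let $z,z'\in Z$. Write $w=z-z'$ and $Tz-Tz'=u+v$, with $u\in X$ and $v\in Y$. Then

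$$\boxed{\;|w-2u-2v|\le|w-2u|\le|w|.\;}\tag{3.2}$$

Consequently,

$$|u+v|^2+|w-u-v|^2\le|w|^2\tag{3.3}$$

and

$$\max\{|u|,|v|\}\le|w|.\tag{3.4}$$

*Proof.* The right and left inequalities in (3.2) are (2.3) for the first and second problems in (3.1), respectively. By the parallelogram law, the left side of (3.3) equals $\frac12|w|^2+\frac12|w-2u-2v|^2$, which is at most $|w|^2$. Finally, $2u$ and $2v$ are differences of neighboring vectors in (3.2), so each has length at most $2|w|$. $\square$

## 4 Convergence rates and monotonicity of PDHG

Fix any initial point $z_0$ and any saddle point $z^\star$, and put

$$R=|z_0-z^\star|,\qquad r_k=|z_{k+1}-z_k|,\qquad e_k=\tfrac1\tau\|x_{k+1}-x_k\|^2+\tfrac1\sigma\|y_{k+1}-y_k\|^2 .$$

The quantity $r_k^2/2$ is what Li and Shi call the numerical error.

**Theorem 4.1.** Under the assumptions of Section 2, the following hold.

**(i)** The sequence $(r_k)$ is nonincreasing, and for every $N\ge0$,

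$$r_N^2=\min_{0\le k\le N}r_k^2\le\frac1{N+1}\sum_{k=0}^Nr_k^2\le\frac{R^2}{N+1}.$$

**(ii)** If $\rho<1$, then the last term, the minimum and the mean of $e_0,\dots,e_N$ are each at most

$$\frac{1+\rho}{1-\rho}\cdot\frac{\frac1\tau\|x_0-x^\star\|^2+\frac1\sigma\|y_0-y^\star\|^2}{N+1}.$$

**(iii)** For every $\rho\le1$ and $N\ge1$, we have $e_N\le2R^2/N$.

**(iv)** For every $\rho\le1$, the sequence $(x_k,y_k)$ converges in the Euclidean norm to a saddle point.

*Proof.* (i) Inequality (3.3) for the pair $(z_{k+1},z_k)$ gives $r_{k+1}\le r_k$. For the pair $(z_k,z^\star)$, it gives

$$|z_{k+1}-z^\star|^2+r_k^2\le|z_k-z^\star|^2.\tag{4.1}$$

Sum (4.1) over $k=0,\dots,N$.

(ii) In (i), apply the lower bound of (2.1) to each $r_k^2$ and the upper bound to $R^2$.

(iii) Inequality (3.4) for the pair $(z_N,z_{N-1})$, followed by (i), gives $e_N\le2r_{N-1}^2\le2R^2/N$.

(iv) By (3.4) and (4.1), every saddle point $z^\star$ satisfies

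$$\max\{|x_{k+1}-x^\star|,\,|y_{k+1}-y^\star|\}\le|z_k-z^\star|\le|z_j-z^\star|\qquad(k\ge j).\tag{4.2}$$

Taking $j=0$ shows that $(z_k)$ is bounded in the Euclidean norm, so a subsequence converges to some $\hat z$. The map $T$ is continuous by (3.4), and $Tz_k-z_k\to0$ by (iii). Hence $T\hat z=\hat z$, and $\hat z$ is a saddle point. Now take $z^\star=\hat z$ in (4.2) and let $j$ run through the subsequence. The right side tends to zero, so the whole sequence converges to $\hat z$. $\square$

**Comparison with the original statements.** We have
$$\tau\sigma|x+y|^2=\sigma\|x\|^2+\tau\|y\|^2-2\tau\sigma\langle Fx,y\rangle .$$
Multiplying (i) and (ii) by $\tau\sigma$ therefore gives both inequalities of Theorem 6.2 of Li and Shi (2024), together with the mean and minimum versions in their Theorem 6.1. The choice $\tau=\sigma=s$ gives their Theorems 5.1 and 4.3. Three points in the printed statements need care.

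- The index $k$ on the left of their last-iterate bounds must be read as $N$, or as any $k\ge N$.
- The bounds hold for every saddle point, while the limit is one particular saddle point.
- The last two bounds of their Theorem 6.1 omit the weights that appear in (ii) and in their Theorem 6.2. The weights are needed when $\tau\ne\sigma$. Take $f=0$, $g(t)=t^2/2$, $F=1$, $\tau=2$, $\sigma=1/8$ and $(x_0,y_0)=(0,1)$. The saddle point is the origin, $\rho=1/2$ and $x_1=-2$, so the unweighted bound at $N=0$ would imply $4\le3$.

## 5 Extension: The averaged iterates

The proof of the main theorem is complete. To cover the remaining discrete results of Li and Shi, put $\overline x_N=\frac1N\sum_{k=1}^Nx_k$ and $\overline y_N=\frac1N\sum_{k=1}^Ny_k$ for $N\ge1$.

The first result is their Theorem 4.2, which goes back to Chambolle and Pock (2011, 2016). The proof is that of Lu and Yang (2023) in our notation, and is included only for completeness.

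**Theorem 5.1.** For every $z=x+y$ with $f(x)$ and $g^\star(y)$ finite,

$$\Phi(\overline x_N,y)-\Phi(x,\overline y_N)\le\frac{|z_0-z|^2}{2N}.$$

*Proof.* Put $d=z_k-z_{k+1}$. Applying (2.2) to the two problems in (3.1) gives

$$f(x_{k+1})-f(x)\le[d+y_{k+1},\,x_{k+1}-x],\qquad g^\star(y_{k+1})-g^\star(y)\le[d-x_{k+1},\,y_{k+1}-y].$$

Add these and use $\Phi(x,y)=f(x)-[x,y]-g^\star(y)$ to obtain

$$\Phi(x_{k+1},y)-\Phi(x,y_{k+1})\le[d,\,z_{k+1}-z]\le\tfrac12|z_k-z|^2-\tfrac12|z_{k+1}-z|^2.$$

The left side is convex in $z_{k+1}$, so averaging over $k=0,\dots,N-1$ proves the claim. $\square$

The second result improves their Theorem 4.4, which assumes that $f$ is also smooth and has the bound $R^2/(\mu N)$.

**Theorem 5.2.** If $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$, then

$$\|\overline x_N-x^\star\|^2\le\frac{R^2}{2\mu N}.$$

*Proof.* For $h=f$, strong convexity adds $\frac\mu2(1-t)\|p-q\|^2$ to the left side of the first display in the proof of Lemma 2.3. Hence it adds $\frac\mu2\|p-q\|^2$ to the left side of (2.2). The right inequality in (3.2) becomes
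$$|w-2u|^2\le|w|^2-4\mu\|u\|^2,$$
so the right side of (3.3) becomes $|w|^2-2\mu\|u\|^2$. Summing over the pairs $(z_k,z^\star)$ for $k=0,\dots,N-1$ gives $2\mu\sum_{k=1}^N\|x_k-x^\star\|^2\le R^2$. The claim follows by convexity of $\|\cdot\|^2$. $\square$

## 6 Conclusion and discussion

The main theorem follows from the chain (3.2). Its two ends give the familiar decrease in the seminorm. Its middle term, which is not visible when PDHG is treated as one resolvent step, bounds the primal and dual variables separately. This is why the kernel of (1.2) never has to be examined.

The chain also bears on the question that motivated Li and Shi, namely how PDHG differs from the proximal Arrow–Hurwicz algorithm. In the notation of (3.1), that algorithm takes its dual step from $y-x^+$ instead of from the reflection $z-2x^+$, and the map $z\mapsto y-x^+$ can increase distances. For $f=g^\star=0$ and $F=\tau=\sigma=1$, it fixes the origin and sends $(1,1)$, of length zero, to $(0,1)$, of length one.

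We have not treated the differential equations of Li and Shi, which the proof does not need, and we have not optimized the constant in Theorem 4.1(i). For the proximal point method, Gu and Yang (2019) improve that constant by a factor of about $e$ with a longer argument. Convergence is also known for $1<\tau\sigma\|F\|^2<4/3$; see Upadhyaya (2026) and the references there. In that range the form (1.2) is indefinite, and the present proof does not apply.
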